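# Nearest to conjugate: Predicting new variants across $p$ populations takes $p$ integrals

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

A sequencing study that spans several populations is easier to plan if we can forecast how many new variants it will reveal, and how many of them will be shared. For one population, the three-parameter beta process (3BP) makes such forecasts cheap [Teh and Görür, 2009, Masoero et al., 2022]. We carry one number from sample to sample and update it by a rational function of the counts. For two populations, *Double trouble* [Anonymous, n.d.] shows that the prior cannot factorize if there are infinitely many variants in total but finitely many per sample. It proposes a "near-conjugate" prior instead, computes predictions by numerical integration, and identifies that integration as the obstacle to handling many populations.

We ask how much of this cost is forced. More precisely, with $p$ populations, how many numbers must we carry so that each observation updates them linearly, with coefficients that are rational in the counts? We call this quantity the *rank* of the prior. The 3BP has rank one, so rank measures how near a prior comes to the convenience of beta conjugacy. We find the smallest possible rank for every $p$.

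**Related work.** The longer version of *Double trouble* [Shen et al., 2024] uses quadrature with a related prior and reports that fitting two populations can take hours. Stolf et al. [2026] obtain closed forms for any number of populations by taking the number of latent features to be finite. James [2017] obtains closed forms with infinitely many features, but for a multinomial likelihood.

Our rank is what physicists call the number of master integrals. For a given integrand made of powers of polynomials, that number is an Euler characteristic [Loeser and Sabbah, 1991, Bitoun et al., 2019, Agostini et al., 2022], and Schwartz [2026] applies the associated recurrence methods to Bayesian evidence. These works evaluate the count for a specified integrand, whereas we minimize it over all measures that meet two statistical requirements. The nearest lower bound we know of is that of Oxley [1982] on the beta invariant of a 3-connected matroid, which bears on products of powers of linear forms.

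**Our contribution.** We prove that every prior with a density, infinitely many variants, and finitely many variants per sample has rank at least $p$ (Section 2). No smoothness or parametric form is assumed. More generally, rank $r$ confines all but finitely many variant frequency vectors to an algebraic set of dimension at most $r$. We give an explicit prior of rank exactly $p$. For generic hyperparameters, its predictions follow from $p$ initial numbers by $O(p)$ arithmetic operations per sample. The near-conjugate prior has rank $2^p-1$, yet it lies within a factor $1\pm\epsilon$ of a prior of rank $p$. We illustrate the recursion in Section 3.

## 2 Setup and our model

**Setup.** The frequency vectors of the variants form a Poisson point process on $\Omega=(0,1)^p$ with rate measure $\nu$. A variant with frequency vector $\theta$ appears in each sample from population $i$ independently with probability $\theta_i$. We keep the two desiderata of *Double trouble*:

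- **(A)** Each sample has finitely many variants: $\tau_i:=\int\theta_i\,\nu(d\theta)<\infty$ for every $i$.
- **(B)** There are infinitely many latent variants: $\nu(\Omega)=\infty$.

Write $e_i$ for the $i$th unit vector and $|x|=\sum_i x_i$. For presence counts $a\in\mathbb N^p\setminus\{0\}$ and absence counts $b\in\mathbb N^p$, let

$$w_{a,b}(\theta)=\prod_i\theta_i^{a_i}(1-\theta_i)^{b_i},\qquad m(a,b)=\int w_{a,b}\,d\nu .$$

The array $m$ determines all predictions. A variant with counts $(a,b)$ appears in the next sample from population $i$ with probability $m(a+e_i,b)/m(a,b)$. Take a pilot of size $N\in\mathbb N^p$ and a follow-up of size $M\in\mathbb N^p$. By Poisson thinning, the number of new variants with follow-up counts $k\neq0$ satisfies

$$U_N^{(M,k)}\sim\mathrm{Poisson}\Big(m(k,N+M-k)\prod_i\binom{M_i}{k_i}\Big).\tag{1}$$

A *shift* of $m$ is an array $(a,b)\mapsto m(a+a',b+b')$ with fixed $a',b'\in\mathbb N^p$. Call arrays $g_1,\dots,g_l$ *dependent* if there are real polynomials $P_j(a,b)$, not all zero, such that $\sum_jP_jg_j=0$ whenever all entries of $(a,b)$ are large enough. We define $\operatorname{rank}(\nu)$, possibly infinite, as the largest number of independent shifts of $m$. That is, it is the dimension of their span after extending scalars to $K=\mathbb R(a,b)$.

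Suppose a method stores a vector $v(a,b)\in\mathbb R^r$, updates it after each observation by a matrix over $K$, and recovers $m$ as a $K$-linear combination of its entries. Then every shift of $m$ lies in the span of those entries, so $r\ge\operatorname{rank}(\nu)$. Conversely, a basis of shifts is such a vector, with the identities read after clearing denominators.

Finally, let $\dim(\nu)$ be the smallest dimension of a real algebraic set $Z$ with $\nu(\Omega\setminus Z)<\infty$. Almost surely, all but finitely many frequency vectors lie in such a set. Treating all populations as one gives $\dim(\nu)=1$. Any $\nu$ that has a Lebesgue density and satisfies (B) has $\dim(\nu)=p$.

**Our model and theoretical results.** Our main result says that each dimension of heterogeneity costs one stored number.

**Theorem 1** (Heterogeneity bounds rank). *Every rate measure on $(0,1)^p$ satisfying (A) and (B) has*
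$$\operatorname{rank}(\nu)\ge\dim(\nu).$$
*In particular, $\operatorname{rank}(\nu)\ge p$ if $\nu$ has a density. For all $1\le d\le p$, some rate measure satisfying (A) and (B) has rank and dimension both equal to $d$.*

The proof is in Appendix S5. We integrate out the populations one at a time and track a rank that can only increase. If it fails to increase at some step before the last, the frequency being integrated out obeys a differential equation that does not involve the remaining frequencies. Together with (A), this leaves only finite mass outside a hypersurface.

Now fix $\gamma,\alpha,\sigma_i,c_i>0$, and put

$$s(\theta)=\sum_i\theta_i,\qquad D(\theta)=1-\prod_i(1-\theta_i),\qquad \omega(\theta)=\prod_i\theta_i^{\sigma_i-1}(1-\theta_i)^{c_i-1}.$$

The near-conjugate prior for $p$ populations and our proposal are, respectively,

$$\nu_{\rm nc}(d\theta)=\gamma\,s^{-\alpha}\omega\,d\theta,\qquad \nu_\star(d\theta)=\gamma\,D^{-\alpha}\omega\,d\theta .$$

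Here $D$ is the probability that a variant appears at least once when we take one sample from each population. Both priors are the 3BP when $p=1$. For $p=2$, the kernel of $\nu_\star$ is a reflection of the bivariate beta kernel of Libby and Novick [1982] and Olkin and Liu [2003], with the exponents freed to allow infinite mass.

**Theorem 2** (Ranks of the two priors). *If $|\sigma|\le\alpha<|\sigma|+1$, both priors satisfy (A) and (B), and*
$$\operatorname{rank}(\nu_\star)=p,\qquad \operatorname{rank}(\nu_{\rm nc})=2^p-1 .$$

The proof combines Theorem 1 with Appendices S1 and S3. Since $D/s\to1$ at the origin, the two priors treat rare variants alike. In fact, minimal rank leaves us free to shape how rare variants are divided among the populations. Let $\Delta$ be the closed probability simplex in $\mathbb R^p$.

**Corollary 1** (Approximation at minimal rank). *Take hyperparameters as in Theorem 2, and let $\nu(d\theta)=g(\theta,\theta/s)\,\nu_{\rm nc}(d\theta)$ with $g$ positive and continuous on $[0,1]^p\times\Delta$. For every $\epsilon\in(0,1)$ there is a rate measure $\nu'$ of rank $p$ with $(1-\epsilon)\nu\le\nu'\le(1+\epsilon)\nu$.*

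So $\nu'$ reproduces every mean in Equation (1) to relative error $\epsilon$, at all sample sizes at once. See Appendix S6 for the proof.

**Our method for making predictions.** Under $\nu_\star$ we store $v=(m_1,\dots,m_p)$, where $m_i=m(a+e_i,b)$. Write $m_{ij}=m(a+e_i+e_j,b)$ and

$$A_i=\sigma_i+a_i,\quad B_i=c_i+b_i,\quad C_i=A_i+B_i,\quad W_i(a,b)=(C_i-\alpha)\prod_{j\ne i}\frac{C_i-B_j}{C_i-C_j}.$$

To process a sample from population $i$, we compute

$$m_{ij}=\frac{A_jm_i-A_im_j}{C_j-C_i}\quad(j\neq i),\qquad m_{ii}=\frac{(|A|+1-\alpha)m_i-\sum_{j\ne i}W_j(a+e_i,b)\,m_{ij}}{W_i(a+e_i,b)}.\tag{2}$$

The new vector is $(m_{ij})_j$ after a presence and $(m_j-m_{ij})_j$ after an absence. We start from $v(0,0)=(\tau_1,\dots,\tau_p)$, the expected numbers of variants per sample. Each $\tau_i$ is a one-dimensional series, and no further integration is needed. Appendix S1 derives the recursion and gives conditions under which its denominators never vanish.

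## 3 A worked example and comparisons

**Example.** Take $p=2$, $\gamma=1$, $\alpha=2$, $\sigma=(1,1)$ and $c=(1/4,3/4)$. The series (S1) below can be summed by partial fractions and the digamma identity $\psi(3/4)-\psi(1/4)=\pi$. It gives $\tau_1=\pi+2$ and $\tau_2=\pi+2/3$. Equation (2) then gives $m_{12}=8/3$ and $m_{11}=4\pi/3$.

Suppose the pilot is one sample from population 1. The expected number of new variants in one more sample is $2-\pi/3$ if it comes from population 1, and $\pi-2$ if it comes from population 2. If we take one more sample from each, a second use of Equation (2) gives $8\pi/3-8$ expected new shared variants.

**Comparisons.** The table collects the ranks for $p$ populations.

| Rate measure | Satisfies (B) | Has a density | Rank |
|---|---|---|---|
| Finite product of beta kernels | no | yes | $1$ |
| One 3BP for the pooled populations | yes | no, if $p\ge2$ | $1$ |
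| $\nu_\star$ | yes | yes | $p$ (minimal) |
| $\nu_{\rm nc}$ | yes | yes | $2^p-1$ |

**Summary.** Heterogeneity alone is compatible with rank one, and so is an infinite supply of variants. Having both raises the smallest possible rank to exactly $p$.

**Discussion.** Rank concerns exact linear recursions with rational coefficients. It does not bound the running time of series, quadrature or nonlinear recursions. In Corollary 1 the rank stays fixed as $\epsilon\to0$, but the coefficients may become more complicated. Our operation counts assume exact arithmetic. We have not studied the floating-point stability of Equation (2) or fitted $\nu_\star$ to data.

## References

D. Agostini, C. Fevola, A.-L. Sattelberger, and S. Telen. Vector spaces of generalized Euler integrals. arXiv:2208.08967, 2022.

Anonymous. Double trouble: Predicting new variant counts across two heterogeneous populations. Short conference submission, n.d.

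T. Bitoun, C. Bogner, R. P. Klausen, and E. Panzer. Feynman integral relations from parametric annihilators. *Letters in Mathematical Physics*, 109, 2019.

P. Deligne. *Équations différentielles à points singuliers réguliers*. Springer, 1970.

K. R. Goodearl and R. B. Warfield. *An Introduction to Noncommutative Noetherian Rings*. Cambridge University Press, 2nd edition, 2004.

L. Hörmander. *The Analysis of Linear Partial Differential Operators I*. Springer, 2nd edition, 1990.

L. F. James. Bayesian Poisson calculus for latent feature modeling via generalized Indian buffet process priors. *The Annals of Statistics*, 45(5), 2017.

N. M. Katz. *Exponential Sums and Differential Equations*. Princeton University Press, 1990.

D. L. Libby and M. R. Novick. Multivariate generalized beta distributions with applications to utility assessment. *Journal of Educational Statistics*, 7, 1982.

F. Loeser and C. Sabbah. Équations aux différences finies et déterminants d'intégrales de fonctions multiformes. *Commentarii Mathematici Helvetici*, 66, 1991.

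L. Masoero, F. Camerlenghi, S. Favaro, and T. Broderick. More for less: Predicting and maximizing genomic variant discovery via Bayesian nonparametrics. *Biometrika*, 109(1), 2022.

I. Olkin and R. Liu. A bivariate beta distribution. *Statistics & Probability Letters*, 62, 2003.

J. G. Oxley. On Crapo's beta invariant for matroids. *Studies in Applied Mathematics*, 66, 1982.

E. D. Rainville. *Special Functions*. Macmillan, 1960.

M. D. Schwartz. BootLoops: an LLM-driven toolkit for exact quantitative science. arXiv:2610.02286, 2026.

Y. Shen, L. Masoero, J. G. Schraiber, and T. Broderick. Double trouble: Predicting new variant counts across two heterogeneous populations. arXiv:2403.02154, 2024.

F. Stolf, T. Rigon, and D. B. Dunson. Bayesian inference on beta diversity via feature allocation models. arXiv:2608.11180, 2026.

Y. W. Teh and D. Görür. Indian buffet processes with power-law behavior. In *Advances in Neural Information Processing Systems*, volume 22, 2009.

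A. Varchenko. Critical points of the product of powers of linear functions and families of bases of singular vectors. *Compositio Mathematica*, 97, 1995.

# Appendix

## S1 Method for prediction

We first check the desiderata. Integrating over the level sets of $s$ near the origin shows that $\int w_{a,b}\,s^{-\alpha}\omega\,d\theta<\infty$ exactly when $|A|>\alpha$. Since $s/p\le D\le s$, the same holds with $D$ in place of $s$. So both priors satisfy (A) and (B) when $|\sigma|\le\alpha<|\sigma|+1$.

Under $\nu_\star$, the array $m$ is an Euler integral for ${}_{p+1}F_p$ at $1$. The next identities are contiguous relations of a classical kind [Rainville, 1960].

**Proposition S1** (Recurrences). *Take $\nu_\star$ with any $\alpha>0$.*

1. *If $|A|+1>\alpha$ and $i\neq j$, then $(C_j-C_i)m_{ij}=A_jm_i-A_im_j$.*
2. *If $|A|>\alpha$ and the $C_i$ are distinct, then $(|A|-\alpha)m=\sum_iW_im_i$.*

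*Consequently $\operatorname{rank}(\nu_\star)\le p$.*

*Proof.* Let $(\alpha)_z$ be the rising factorial and $\mathrm B$ the beta function. Expanding $D^{-\alpha}$ in powers of $\prod_i(1-\theta_i)$ and using monotone convergence gives

$$m(a,b)=\sum_{z\ge0}T_z,\qquad T_z=\gamma\frac{(\alpha)_z}{z!}\prod_i\mathrm B(A_i,B_i+z).\tag{S1}$$

Raising $a_i$ by one multiplies $T_z$ by $A_i/(C_i+z)$. Part 1 follows term by term from partial fractions.

For part 2, we have $(z+1)T_{z+1}=R(z)T_z$, where

$$R(z)=(z+\alpha)\prod_i\frac{z+B_i}{z+C_i}=z+\alpha-|A|+\sum_iW_i\frac{A_i}{z+C_i}.$$

The second equality follows by comparing residues and behavior at infinity. Since $T_z=O(z^{\alpha-1-|A|})$, the telescoping sum $\sum_z(R(z)-z)T_z$ equals $\lim_z zT_z=0$. This is part 2.

Part 1, together with part 2 at $(a+e_i,b)$, gives Equation (2). Also $m_j(a,b+e_i)=m_j-m_{ij}$. All the denominators are nonzero elements of $K$. So the $K$-span of $m_1,\dots,m_p$ is closed under shifts, and by part 2 it contains $m$. □

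**Cost.** Take hyperparameters as in Theorem 2. Suppose that none of $\sigma_i+c_i-\alpha$, $\sigma_i+c_i-c_j$ and $\sigma_i+c_i-\sigma_j-c_j$, for $j\ne i$, is an integer. Then Equation (2) is valid at every $(a,b)$, including $(0,0)$. A step in population $i$ changes only one factor of each $W_j$ with $j\ne i$, so it costs $O(p)$ operations once the initial weights are known. Any mean in Equation (1) therefore costs $O(p(|N|+|M|))$ operations. So does the expected total number of new variants, which is the sum of one term $m(e_i,b)$ per follow-up sample.

## S2 View as differential operators

Let $\nu$ satisfy (A), so that $\mu=\theta_1\nu$ is a finite measure. We regard $\mu$ as a compactly supported distribution on $\mathbb R^p$. Put

$$q_i=\theta_i(1-\theta_i),\qquad \delta_iu=\partial_i(q_iu).$$

Then $\delta_i\theta_i-\theta_i\delta_i=q_i$, and operators with different indices commute. Let $\mathcal M$ be the smallest real vector space of distributions that contains $\mu$ and is closed under all $\theta_i$ and $\delta_i$.

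We use the variables $(a,n)$, where $n=a+b$. Let $\mathcal M[n]$ be the polynomials in $n$ with coefficients in $\mathcal M$. It is a module over $\mathbb R[a,n]$ if we let $a_i$ act as

$$\hat a_i=n_i\theta_i-\delta_i .$$

The rank of a module over an integral domain is the largest number of linearly independent elements.

**Lemma S1** (Recurrences are differential equations). *The map*
$$\Phi\Big(\sum_\kappa n^\kappa u_\kappa\Big)(a,b)=\sum_\kappa(a+b)^\kappa\langle u_\kappa,w_{a,b}\rangle$$
*from $\mathcal M[n]$ to arrays on $\mathbb N^{2p}$ is $\mathbb R[a,n]$-linear and injective. Elements of $\mathcal M[n]$ are dependent exactly when their images are. The rank of $\mathcal M[n]$ is at most $\operatorname{rank}(\nu)$.*

*Proof.* The adjoint of $\hat a_i$ is $n_i\theta_i+q_i\partial_i$, and

$$(n_i\theta_i+q_i\partial_i)\,w_{a,b}=a_i\,w_{a,b}.\tag{S2}$$

This gives linearity. Suppose $\Phi(\sum n^\kappa u_\kappa)=0$. For fixed $n$, the functions $w_{a,n-a}$ span the polynomials of degree at most $n_i$ in each $\theta_i$. So for every polynomial $g$ we have $\sum n^\kappa\langle u_\kappa,g\rangle=0$ for all large $n$. Hence all moments of each $u_\kappa$ vanish, and $u_\kappa=0$ because its support is compact.

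A relation that holds when all entries of $(a,b)$ are at least $l$ holds everywhere after multiplication by $\prod_i\prod_{0\le j<l}(a_i-j)(b_i-j)$. This gives the claim about dependence.

Finally, $\mathcal M$ is spanned by the elements $\delta^{\kappa'}\theta^\kappa\mu$. Since $\delta_i=n_i\theta_i-\hat a_i$, induction on $|\kappa'|$ shows that the elements $\theta^\kappa\mu$ generate $\mathcal M[n]$. Their images $m(a+\kappa+e_1,b)$ are shifts of $m$. □

## S3 Near-conjugate prior

The hyperplanes $\theta_i=0$, $\theta_i=1$ and $s=0$ enclose $2^p-1$ bounded regions. That is the rank suggested by the Euler characteristic results cited in Section 1. We give a direct proof that covers all hyperparameters in Theorem 2. The lower bound borrows the idea of placing one critical point in each bounded region [Varchenko, 1995].

**Proposition S2** (Rank of the near-conjugate prior). *Under the assumptions of Theorem 2, $\operatorname{rank}(\nu_{\rm nc})=2^p-1$.*

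*Proof. Upper bound.* Write $[g]_j=\int g\,s^{-\alpha-j}\omega\,w_{a,b}\,d\theta$, which is finite for large $a$ when $g$ is a polynomial. Let $\theta_I=\prod_{i\in I}\theta_i$ and $\beta=\alpha+j$. For $i\in I$, the integral of $\partial_i\{(1-\theta_i)\theta_Is^{-\beta}\omega\,w_{a,b}\}$ vanishes, so

$$A_i[\theta_{I\setminus i}]_j-C_i[\theta_I]_j=\beta\big([\theta_I]_{j+1}-[\theta_i\theta_I]_{j+1}\big).\tag{S3}$$

Sum over $i\in I$ and use $[\theta_I]_j=\sum_{i=1}^p[\theta_i\theta_I]_{j+1}$. For every $I\subseteq\{1,\dots,p\}$ we obtain

$$\Big(\beta-\sum_{i\in I}C_i\Big)[\theta_I]_j+\sum_{i\in I}A_i[\theta_{I\setminus i}]_j=\beta\Big(|I|\,[\theta_I]_{j+1}+\sum_{i\notin I}[\theta_{I\cup i}]_{j+1}\Big).$$

Both sides are given by triangular $2^p\times2^p$ matrices. The left matrix is invertible over $K$. The right matrix is singular, because its diagonal entry at $I=\emptyset$ is zero. So the $K$-span $S_j$ of the $[\theta_I]_j$ has dimension at most $2^p-1$ and lies in $S_{j+1}$. The union of the $S_j$ obeys the same dimension bound, contains $m$, and is closed under shifts by Equation (S3).

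*Lower bound.* For real $a,b$ with positive entries, consider the equations

$$a_i=n_i\theta_i+\lambda q_i(\theta)\quad(1\le i\le p),\qquad \lambda\,s(\theta)=0.\tag{S4}$$

One solution has $\lambda=0$ and $\theta_i=a_i/n_i$. For each nonempty proper subset $I$, the set
$$\{s=0,\ \theta_i<0\text{ for }i\in I,\ 0<\theta_i<1\text{ for }i\notin I\}$$
is nonempty, bounded and convex. On it, $\sum_i\{a_i\log|\theta_i|+b_i\log(1-\theta_i)\}$ is strictly concave and tends to $-\infty$ at the boundary. Its unique maximizer is continuous in $(a,b)$ and solves Equation (S4), with $\lambda$ the Lagrange multiplier. We thus have $2^p-1$ distinct points $\theta$. Choose a linear form $\ell$ that separates them for all $(a,b)$ in some open set.

We claim that the elements $\ell^j\mu$, $0\le j\le2^p-2$, are independent in $\mathcal M[n]$. Let $f=\gamma\theta_1s^{-\alpha}\omega$ be the density of $\mu$, and suppose that $\sum_jP_j(\hat a,n)(\ell^jf)=0$ with the $P_j$ not all zero. Let $d$ be their largest total degree and $\bar P_j$ their parts of degree $d$.

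For polynomials $g(\theta,n)$, define a linear map by $\Psi(g\lambda^l)=(\alpha)_l\,g\,s^{-l}f$. Because $q_i\partial_i\log(\theta_1\omega)$ is a polynomial, differentiation on $\Omega$ gives
$$\hat a_i\Psi(G)=\Psi\big((n_i\theta_i+\lambda q_i)G+\tilde G\big),$$
where $\tilde G$ has degree in $(n,\lambda)$ at most that of $G$. So the assumed relation reads

$$\sum_{l=0}^d(\alpha)_l\,G_l(\theta,n)\,s^{-l}=0.$$

Here $G_l$ is a polynomial of degree at most $d-l$ in $n$, and the parts $\bar G_l$ of exactly that degree satisfy
$$\sum_l\bar G_l\lambda^l=\sum_j\bar P_j(n\theta+\lambda q,n)\,\ell(\theta)^j,$$
with $n\theta$ taken coordinatewise. Extract the part of degree $d-l$ in $n$ from the relation and multiply by $s^l$. We find that $\bar G_0=0$ and that $s$ divides every $\bar G_l$.

Hence $\sum_j\bar P_j(a,n)\ell(\theta)^j=0$ at every solution of Equation (S4). For $(a,b)$ in our open set, a polynomial in $\ell$ of degree at most $2^p-2$ then has $2^p-1$ distinct roots. So all $\bar P_j$ vanish, a contradiction. Lemma S1 finishes the proof. □

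## S4 Details on integrating out one population

Let $F$ be a field of characteristic zero. Let $\mathcal N$ be an $F$-vector space with linear operators $t,\delta$ such that $\delta t-t\delta=q$, where $q=t-t^2$. Let $\rho$ be the rank of $\mathcal N$ over $F[t]$. Let $h$ be the rank of $\mathcal N[n]$ over $F[a,n]$, where $a$ acts as $nt-\delta$. These are the ranks before and after integrating out $t$.

The first lemma is a version of a consequence of the Euler–Poincaré formula for differential equations [Deligne, 1970, Katz, 1990]. The second rests on the classical principle that a Fuchsian system with three singular points has no nontrivial isomonodromic deformation. We prove both in the generality we need.

**Lemma S2** (Integration cannot lower the rank). *If $h<\infty$, then $\rho\le h$. If moreover $\rho=h$, every finite subset of $\mathcal N$ lies in a finite-dimensional subspace $E$ with $\delta E\subseteq E+tE$.*

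*Proof.* Take any finite-dimensional $E_0\subseteq\mathcal N$. Set $E_{-1}=0$, $E_{j+1}=E_j+tE_j+\delta E_j$ for $j\ge0$, and $G_j=E_j/E_{j-1}$. On $G=\bigoplus_jG_j$, the operators $t,\delta$ induce maps of degree one with $\delta t=t\delta-t^2$.

Thus $G$ is a finitely generated module over a skew polynomial ring in $\delta$ over $F[t]$. That ring is Noetherian by the skew Hilbert basis theorem [Goodearl and Warfield, 2004, Chapter 2]. So the submodule $\{g:tg=\delta g=0\}$ is finitely generated, and hence finite-dimensional. Choose $j_0$ such that it meets $G_j$ trivially for all $j\ge j_0$.

*Step 1: the map $nt-\delta:G_j[n]\to G_{j+1}[n]$ is injective for $j\ge j_0$.* Otherwise, among all $j\ge j_0$, choose a nonzero kernel element $v(n)$ of least degree in $n$. Its leading coefficient is killed by $t$. The identity
$$(nt-\delta)\,t=t\,\big((n+1)t-\delta\big)$$
shows that $t\,v(n+1)$ is also a kernel element. It has smaller degree, so it is zero. Then $tv=0$, and therefore $\delta v=0$. This contradicts the choice of $j_0$.

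*Step 2: $\dim G_j\le h$ for $j\ge j_0$.* Lift a basis of $G_j$ to $E_j$. A nontrivial $F[a,n]$-relation among the lifts has the form $\sum_{i=0}^l(nt-\delta)^iv_i(n)=0$. Here each $v_i$ is an $F[n]$-combination of the lifts, and $v_l$ has nonzero class in $G_j[n]$. Passing to $G_{j+l}[n]$ shows that $(nt-\delta)^l$ kills that class, contrary to Step 1.

*Step 3.* Suppose $E_0$ contains $\rho'$ elements independent over $F[t]$, and let $E=E_{j_0}$. For every $l$,
$$(l+1)\rho'\le\dim(E+tE+\dots+t^lE)\le\dim E+l\dim\big((E+tE)/E\big).$$
Therefore
$$\rho'\le\dim\big((E+tE)/E\big)\le\dim G_{j_0+1}\le h .$$
This proves $\rho\le h$. If $\rho=h$, let $E_0$ contain the given finite set together with $\rho$ independent elements. Then equality holds throughout, so $E+tE=E_{j_0+1}\supseteq\delta E$. □

**Lemma S3** (Equality separates the variables). *Suppose $\rho=h<\infty$. Let $d_i$ be finitely many commuting derivations of $F$, with common field of constants $F_0$. Let $\nabla_i$ be additive maps of $\mathcal N$ that commute with $t$, $\delta$ and each other, and that satisfy $\nabla_i(gv)=d_i(g)v+g\nabla_iv$ for $g\in F$. Then every $u\in\mathcal N$ is killed by some $L=\sum_jL_j(t)\delta^j$ with $L_j\in F_0[t]$ not all zero.*

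*Proof. Step 1: localization.* Let $R=F[t,1/q]$ and $\mathcal N'=R\otimes_{F[t]}\mathcal N$. All the operators extend by the quotient rule, with $d_it=0$. The operator $\partial=q^{-1}\delta$ satisfies $\partial(gv)=g'v+g\partial v$ for $g\in R$.

A finitely generated torsion $R$-module with such an operator is zero. Indeed, its annihilator contains a nonzero polynomial and is closed under differentiation.

Take $E$ from Lemma S2 containing $u$ and $\rho$ independent elements, and use the same letters for images in $\mathcal N'$. The module $RE$ is stable under $\partial$. For any larger subspace $E'$ from Lemma S2, the quotient $RE'/RE$ is finitely generated and torsion, so it is zero. Hence $\mathcal N'=RE$. The torsion submodule of $\mathcal N'$ is finitely generated and stable under $\partial$, so it is also zero. Since $R$ is a principal ideal domain, $\mathcal N'$ is free of rank $\rho$ and embeds in $V=F(t)\otimes_R\mathcal N'$.

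*Step 2: the derivatives $\nabla^\kappa u$ have poles of bounded order.* At $0$, $1$ and $\infty$, respectively, take
$$(z,\vartheta)=(t,\ t\partial),\qquad(1-t,\ (t-1)\partial),\qquad(1/t,\ -t\partial).$$
Fix one of these points. Let $\mathcal O\subset F(t)$ be the ring of functions regular there, and let $\Lambda=\mathcal OE$, which spans $V$ over $F(t)$. Since $\partial E\subseteq t^{-1}E+(1-t)^{-1}E$, the module $\Lambda$ is stable under $\vartheta$.

Let $\Sigma$ be the finite set of eigenvalues of $\vartheta$ on $\Lambda/z\Lambda$, taken in an algebraic closure of $F$. Because $\vartheta z^l=z^l(\vartheta+l)$, its eigenvalues on $z^l\Lambda/z^{l+1}\Lambda$ are $\Sigma+l$, for every $l\in\mathbb Z$.

Let $\Lambda_j=\sum_{|\kappa|\le j}\mathcal O\,\nabla^\kappa\Lambda$. By the Leibniz rule, these modules are finitely generated and stable under $\vartheta$. For $|\kappa|=j\ge1$, the maps $\nabla^\kappa:\Lambda\to\Lambda_j/\Lambda_{j-1}$ are $\mathcal O$-linear and commute with $\vartheta$. Their images together span the target, which is killed by a power of $z$. So the eigenvalues of $\vartheta$ on $\Lambda_j/\Lambda_{j-1}$, and hence on $\Lambda_j/\Lambda$, lie in $\Sigma+\mathbb N$.

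If $\Lambda_j\neq\Lambda$, let $l\ge1$ be least with $\Lambda_j\subseteq z^{-l}\Lambda$. The map $\Lambda_j/\Lambda\to z^{-l}\Lambda/z^{1-l}\Lambda$ is nonzero and commutes with $\vartheta$. So $\Sigma-l$ meets $\Sigma+\mathbb N$. As $\Sigma$ is finite, this bounds $l$ independently of $j$.

*Step 3: descent to $F_0$.* Let $Y$ be the $F$-span of all $\nabla^\kappa u$ in $\mathcal N'$. In an $R$-basis of $\mathcal N'$, the coordinates of its elements have poles only at $0,1,\infty$. By Step 2 their orders are bounded, so $Y$ is finite-dimensional.

Let $y_1,\dots,y_l$ be a basis of $Y$. The vectors $(\delta^jy_1,\dots,\delta^jy_l)\in V^l$, $j\ge0$, are dependent over $F(t)$. So some $L=\sum g_{ej}t^e\delta^j$, with $g_{ej}\in F$ not all zero, kills $Y$. Choose one with the fewest nonzero coefficients, scaled so that one of them equals $1$. Since $\nabla_iY\subseteq Y$, the commutator
$$\nabla_iL-L\nabla_i=\sum d_i(g_{ej})\,t^e\delta^j$$
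also kills $Y$, and it has fewer nonzero coefficients. Hence every $g_{ej}$ lies in $F_0$. Finally, $Lu=0$ in $\mathcal N'$ means that $q^eLu=0$ in $\mathcal N$ for some $e$. □

## S5 Lower bound for every prior

*Proof of Theorem 1.* Let $r=\operatorname{rank}(\nu)$. The inequality is trivial unless $r<p$. We show that there is a nonzero polynomial $Q_0(\theta_1,\dots,\theta_{r+1})$ with

$$\nu(Q_0\ne0)<\infty.\tag{S5}$$

By relabeling, the same then holds for every set of $r+1$ coordinates. Let $Z$ be the common zero set of these finitely many polynomials. Then $\nu(\Omega\setminus Z)<\infty$. Any $r+1$ coordinates are algebraically dependent on each component of $Z$, so $\dim Z\le r$, as required.

*Step 1: a chain of ranks.* For $0\le k\le p$, let $\mathcal M_k=\mathcal M[n_{k+1},\dots,n_p]$. It is a module over $R_k=\mathbb R[\theta_{\le k},a_{>k},n_{>k}]$, with $a_i$ acting as $\hat a_i$. Let $r_k$ be its rank. Lemma S1 gives $r_0\le r$.

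For $k\ge1$, let $F$ be the fraction field of $P=\mathbb R[\theta_{<k},a_{>k},n_{>k}]$. Take
$$\mathcal N=F\otimes_P\mathcal M_k,\qquad t=\theta_k,\qquad\delta=\delta_k .$$
In the notation of Appendix S4, $\rho=r_k$ and $h=r_{k-1}$. Lemma S2 gives
$$r\ge r_0\ge r_1\ge\dots\ge r_{r+1}\ge0 .$$
So either $r_{r+1}=0$, or $r_{k-1}=r_k$ for some $k$ with $2\le k\le r+1$. In both cases we obtain an identity

$$QL\mu=0\quad\text{in }\mathcal M_k\tag{S6}$$

with $Q$ and $L$ nonzero:

- **Case (a): $r_{r+1}=0$.** Take $k=r+1$, $L=1$, and a nonzero $Q\in R_k$ that kills $\mu$.
- **Case (b): $r_{k-1}=r_k$.** Apply Lemma S3 with $d_i=q_i\partial_i$ and $\nabla_i=\delta_i$ for $i<k$, so that $F_0=\mathbb R(a_{>k},n_{>k})$. After clearing denominators, $L$ is a polynomial in $\theta_k,\delta_k,a_{>k},n_{>k}$ only. It kills $\mu$ in $\mathcal N$, so Equation (S6) holds for some nonzero $Q\in P$.

*Step 2: removing the populations after $k$.* In this step $a,b,n$ have indices greater than $k$ only, and $w_{a,b}$ is a function of $\theta_{>k}$. Write $Q_{a,b}$ and $L_{a,b}$ for the results of substituting real numbers for these variables, with $n=a+b$.

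For each real $n$, Equation (S6) says that a differential operator of bounded order kills the measure $\mu$. We may therefore test it against any function with enough continuous derivatives. For large real $a,b$, the function $w_{a,b}$, extended by zero outside the cube, has enough. Let $\phi(\theta_{\le k})$ be smooth. Testing against $\phi\,w_{a,b}$ and using Equation (S2) gives

$$\int L_{a,b}^*(Q_{a,b}\,\phi)\;w_{a,b}\,d\mu=0,$$

where $*$ denotes the adjoint. The left side is real analytic where all entries of $a,b$ are positive, so it vanishes on that whole region.

Choose a point $(a,b)$ of this region at which $Q_{a,b}$ and $L_{a,b}$ are both nonzero. Let $Q_0$ and $L_0$ be the lowest nonzero coefficients of $Q_{\epsilon a,\epsilon b}$ and $L_{\epsilon a,\epsilon b}$ as polynomials in $\epsilon$. As $\epsilon\downarrow0$, we have $w_{\epsilon a,\epsilon b}\to1$ boundedly on $\Omega$. Dividing by the corresponding power of $\epsilon$ and passing to the limit gives

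$$\int L_0^*(Q_0\,\phi)\,d\mu=0\quad\text{for all smooth }\phi(\theta_{\le k}).\tag{S7}$$

If $k=p$, this is Equation (S6) itself. In case (a), taking $\phi=Q_0$ gives $\nu(Q_0\neq0)=0$, which proves Equation (S5).

*Step 3: finite mass in case (b).* Now $Q_0$ depends only on $\theta_{<k}$, and $L_0$ is a nonzero ordinary differential operator in $\theta_k$ with polynomial coefficients. For a Borel set $H\subseteq\{Q_0\ne0\}\subseteq\mathbb R^{k-1}$, define a measure on $(0,1)$ by
$$\mu_H(\cdot)=\mu(\theta_{<k}\in H,\ \theta_k\in\cdot).$$

Take $\phi=\phi_1(\theta_{<k})\phi_2(\theta_k)$ in Equation (S7). For each $\phi_2$, we see that the image of $(L_0^*\phi_2)\mu$ on the first $k-1$ coordinates is killed by multiplication by $Q_0$. So that image vanishes on $\{Q_0\neq0\}$. That is, $L_0\mu_H=0$ for every $H$.

The finite signed measures $\xi$ on $(0,1)$ with $L_0\xi=0$ form a finite-dimensional space. Indeed, the leading coefficient of $L_0$ has finitely many zeros. On each interval free of these zeros, distributional solutions are classical solutions [Hörmander, 1990, Section 3.1]. A measure is determined by its restrictions to these intervals and its masses at the zeros.

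On this space, $\int d|\xi|$ and $\int t\,|\xi|(dt)$ are both norms, so they are equivalent. Hence there is a constant $C$, independent of $H$, with
$$\int\mathbf 1_H(\theta_{<k})\,d\mu\le C\int\mathbf 1_H(\theta_{<k})\,\theta_k\,d\mu .$$
By monotone convergence, we may replace $\mathbf 1_H$ by any nonnegative Borel function of $\theta_{<k}$ that vanishes where $Q_0=0$. Since $k\ge2$, one such function is $\mathbf 1(Q_0\ne0)/\theta_1$. Recalling that $\mu=\theta_1\nu$ and using (A), we get
$$\nu(Q_0\neq0)\le C\int\theta_k\,d\nu<\infty .$$
This proves Equation (S5), and with it the inequality in the theorem.

*Step 4: sharpness.* Given $1\le d\le p$, take $\nu_\star$ for $d$ populations, with hyperparameters as in Theorem 2. Let $\nu$ be its image under
$$(\theta_1,\dots,\theta_d)\mapsto(\theta_1,\dots,\theta_d,\theta_d,\dots,\theta_d).$$
Then $\nu$ satisfies (A) and (B). It has a density on a $d$-dimensional linear subspace, so $\dim(\nu)=d$. Its array is that of $\nu_\star$ with the counts of populations $d,\dots,p$ added together. So its rank is at most $d$ by Proposition S1, and equal to $d$ by the inequality just proved. □

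## S6 Approximation at minimal rank

*Proof of Corollary 1.* The ratio $s/D$ extends continuously to $[0,1]^p$, with values in $[1,p]$. So $\tilde g(\theta,y)=g(\theta,y)(D/s)^\alpha$ is positive and continuous on the compact set $[0,1]^p\times\Delta$, and $\nu=\tilde g(\theta,\theta/s)\,\nu_\star$.

The functions $\theta_i$ and $y_is/D$ separate the points of this compact set. By the Stone–Weierstrass theorem, some polynomial $P$ in these functions lies between $(1-\epsilon)\tilde g$ and $(1+\epsilon)\tilde g$. Set $\nu'=P(\theta,\theta/D)\,\nu_\star$. Then $(1-\epsilon)\nu\le\nu'\le(1+\epsilon)\nu$, so $\nu'$ has a density and satisfies (A) and (B).

For some integer $l\ge0$, the density of $\nu'$ is a polynomial times $D^{-\alpha-l}\omega$. For large $a$, its array is therefore a linear combination of shifts of the array of $\nu_\star$ with exponent $\alpha+l$. Proposition S1 gives $\operatorname{rank}(\nu')\le p$, and Theorem 1 gives equality. □
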